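# A Counting Proof of Consistency for the Directional Tail-Index Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Hwang and Chang (2025) estimate the tail index of an unnormalized posterior by averaging log–log slopes of its density between extreme Student's-$t$ draws. We give a short, self-contained proof of their consistency theorem, for every $\nu>0$ and every fixed number of slopes. The proof counts the pairs of large draws whose slope is inaccurate and applies dominated convergence once. It needs neither limit theory for order statistics nor the uniform convergence theorem for slowly varying functions. The tail index is measured along the ray where the density is evaluated, as in the original proof; if it is measured by projection instead, the statement is false in dimension two or more. A converse shows that our proof covers every eventually monotone ray for which the conclusion is true.

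## 1 Introduction

A variational approximation with heavy tails has to be told how heavy they should be. Posterior samples are unavailable at that stage, but the posterior density can be evaluated up to a constant. The StiCTAF method of Han et al. (2025) therefore reads a tail index from the decay of this density along a ray, probed at random distances. Its main statistical guarantee is that the resulting estimator is consistent (their Theorem 3.1, restated as Theorem A.3).

The original proof has three stages. It applies the monotone density theorem, computes the limiting log-spacings of the largest draws through tail quantile asymptotics, and inserts those random spacings into a slowly varying function. The second stage, their Lemma A.2, asserts that the spacings converge in probability to constants. In fact they remain random (Remark A.2 below). The argument can be repaired by combining the joint limit law of the top order statistics with the uniform convergence theorem.

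We show that this machinery is unnecessary. Above a threshold of order $n^{1/\nu}$, the expected number of draws stays bounded. We can therefore afford a union bound over *all pairs* of such draws, without finding out which ones the estimator uses. The bound involves just two independent draws, and it tends to zero by the pointwise definition of regular variation.

### 1.1 Related Works

The estimator and the theorem are due to Han et al. (2025), and we know of no other proof. The construction resembles that of Hill (1975), whose estimator uses samples from the target and needs a growing number of order statistics. Mason (1982) characterized the consistency of Hill's estimator by regular variation, and our Proposition 3.1 is in that spirit.

The individual devices below are classical. The sandwich inequality in Step 1 is the usual proof of the monotone density theorem (Bingham et al., 1987, Theorem 1.7.2), which we include in full. Passing from pointwise convergence to convergence in measure is how measure-theoretic proofs of the uniform convergence theorem begin (ibid., Section 1.2). Binomial counts of exceedances are standard in extreme value theory (Leadbetter et al., 1983, Chapter 2). Our contribution is the union bound over pairs, which makes these elementary facts sufficient.

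## 2 Theoretical Background

### 2.1 Tails Along a Ray

Let $p(\cdot\mid D)$ be a Borel posterior density on $\mathbb R^d$. Fix a mixture component $k$, with center $\mu_k$ and scale $\sigma_k>0$, and a direction $\mathbf u\in\mathbb S^{d-1}$. Write

$$
g(r)=p(\mu_k+\sigma_k r\mathbf u\mid D),\qquad G(r)=\int_r^\infty g(v)\,dv .
$$

**Definition 2.1 (Regular variation).** A function $h$ is *regularly varying with index $\gamma$* if it is finite and positive for large $r$, and $h(ar)/h(r)\to a^\gamma$ as $r\to\infty$ for each fixed $a>0$.

### 2.2 Student's-$t$ Draws

Let $z_1,\dots,z_n$ be i.i.d. Student's-$t_\nu$ with $\nu>0$, and put $r_i=|z_i|$. The density $f$ of $r_i$ is proportional to $(1+r^2/\nu)^{-(1+\nu)/2}$ on $(0,\infty)$. Hence there are constants $c,C>0$ such that

$$
f(r)\le C r^{-1-\nu}\quad(r>0),\qquad \Pr(r_1>t)\ge c\,t^{-\nu}\quad(t\ge1). \tag{1}
$$

The consistency proof uses nothing else about this law. In particular, it also applies to rescaled draws, such as projections of multivariate $t_\nu$ vectors.

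## 3 Main Result

### 3.1 Tail Estimation

Order the magnitudes as $r_{(1)}>\dots>r_{(n)}$; ties have probability zero. For a fixed integer $j\ge1$ and $n>j$, the estimator is

$$
\hat\xi^{(k)}_{\mathbf u}=\frac1j\sum_{i=1}^j s\big(r_{(i)},r_{(j+1)}\big),
\qquad
s(x,y)=-\frac{\log g(x)-\log g(y)}{\log x-\log y}-1\quad(x>y>0).
$$

This is the form analyzed in Appendix A.4 of Han et al. We set $s(x,y)=+\infty$ unless $g(x),g(y)\in(0,\infty)$, so that an undefined slope counts as a failure.

**Assumption 3.1 (Directional tail).** For some $\xi_{\mathbf u}\in(0,\infty)$, at least one of the following holds:

- **(a)** $g$ is eventually nonincreasing, and $G$ is regularly varying with index $-\xi_{\mathbf u}$.
- **(b)** $g$ is regularly varying with index $-1-\xi_{\mathbf u}$.

Condition (a) is the hypothesis of Han et al. as they spell it out in the proof of their Lemma A.1. Condition (b) is the form that they subsequently use interchangeably with it. We treat both, and (b) requires no monotonicity.

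**Theorem 3.1 (Consistency; Han et al., 2025).** *Let $\nu>0$ and $j\ge1$ be fixed. For every component $k$ and direction $\mathbf u$ satisfying Assumption 3.1,*

$$
\hat\xi^{(k)}_{\mathbf u}\xrightarrow[n\to\infty]{\ \mathbb P\ }\xi_{\mathbf u}.
$$

The complete proof is Appendix A.1, which is independent of the rest of the appendix.

### 3.2 Scope of the Assumption

The main text of Han et al. defines the directional tail index through the projection $[\langle\mathbf u,X\rangle]_+$ of a posterior draw $X$, and their appendix identifies it with the index along the ray. The two agree when $d=1$. When $d\ge2$ they can differ, and the theorem with the projection index is false: for a $d$-variate $t_\kappa$ posterior, that index is $\kappa$, while the estimator converges to $\kappa+d-1$. Appendix A.2 gives the details.

Working along the ray loses no valid case of the theorem, by the following converse.

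**Proposition 3.1 (Necessity).** *Suppose that $g$ is eventually finite, positive and nonincreasing. If $\hat\xi^{(k)}_{\mathbf u}\to\xi\in(0,\infty)$ in probability for some fixed $\nu$ and $j$, then Assumption 3.1(b) holds with $\xi_{\mathbf u}=\xi$.*

Positivity is no restriction here. If an eventually nonincreasing $g$ vanishes at arbitrarily large points, it is eventually zero, and the estimator is undefined with probability tending to one. The proposition is proved in Appendix A.3.

## 4 Conclusion

Consistency of the directional estimator follows from two counts: enough draws exceed a high threshold, and with high probability no pair of them gives an inaccurate slope. The positions and spacings of the extremes play no role. For eventually monotone rays, the hypothesis under which this argument works is also necessary.

## A Theoretical Details

Throughout, we write $\hat\xi$ for $\hat\xi^{(k)}_{\mathbf u}$ and $\xi$ for $\xi_{\mathbf u}$.

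### A.1 Proof of Theorem 3.1

*Step 1 (Deterministic slopes).* Under (a), for $0<a<1<b$ and large $r$, monotonicity gives

$$
\frac{G(r)-G(br)}{b-1}\le r\,g(r)\le\frac{G(ar)-G(r)}{1-a}.
$$

After division by $G(r)$, the outer terms tend to $(1-b^{-\xi})/(b-1)$ and $(a^{-\xi}-1)/(1-a)$ as $r\to\infty$. Letting $a,b\to1$ shows that $g(r)\sim\xi G(r)/r$, so (b) holds. Taking logarithms in (b), we obtain

$$
s(tx,ty)\longrightarrow\xi\quad(t\to\infty)\qquad\text{for each fixed }x>y>0. \tag{2}
$$

*Step 2 (Counting).* Fix $\varepsilon,M>0$. For $n\ge M$, put

$$
t=(n/M)^{1/\nu},\qquad B=\{(x,y):x>y>0,\ |s(x,y)-\xi|>\varepsilon\}.
$$

Let $N$ be the number of draws $r_l>t$, and let $W$ be the number of pairs $(r_l,r_m)\in B$ with both entries above $t$. If $N>j$ and $W=0$, each slope in the estimator is within $\varepsilon$ of $\xi$, and so is their average. Therefore

$$
\Pr(|\hat\xi-\xi|>\varepsilon)\le\Pr(N\le j)+\mathbb E W .
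$$

The count $N$ is binomial with success probability $q\ge cM/n$, by (1). Markov's inequality gives

$$
\Pr(N\le j)\le2^j\,\mathbb E\,2^{-N}=2^j(1-q/2)^n\le2^je^{-cM/2}. \tag{3}
$$

For $W$, use independence and (1), rescale both variables by $t$, and recall that $nt^{-\nu}=M$:

$$
\mathbb EW\le n^2\int_t^\infty\!\!\int_t^\infty\mathbf 1_B(x,y)f(x)f(y)\,dx\,dy
\le C^2M^2\int_1^\infty\!\!\int_1^\infty\frac{\mathbf 1_B(tx,ty)}{(xy)^{1+\nu}}\,dx\,dy .
$$

As $n\to\infty$, the last integrand tends to zero pointwise by (2), and it is bounded by the integrable function $(xy)^{-1-\nu}$. Thus $\mathbb EW\to0$, and

$$
\limsup_{n\to\infty}\Pr(|\hat\xi-\xi|>\varepsilon)\le2^je^{-cM/2}.
$$

Letting $M\to\infty$ completes the proof. $\square$

**Remark A.1 (Other tails and rates).** The bound on $\mathbb EW$ uses only that $\mathbf 1_B(tx,ty)\to0$ pointwise. Changing $B$ therefore gives companion results.

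- *Light tails.* Suppose that $g$ is eventually finite and positive and $g(ar)/g(r)\to0$ for each $a>1$, as for a Gaussian. Taking $B=\{s\le K\}$ for arbitrary $K$ gives $\hat\xi\to\infty$ in probability.
- *Boundary tails.* If (b) holds with $\xi=0$, then (2) and Step 2 are unchanged, and $\hat\xi\to0$ in probability.
- *Rates.* Suppose that for some $\rho\le0$, some eventually nonzero Borel function $A$, and each $a>1$,
$$
\frac{\log g(ar)-\log g(r)+(1+\xi)\log a}{A(r)}\longrightarrow\int_1^a v^{\rho-1}\,dv .
$$
The limit lies in $(0,\log a]$, so we may replace $\varepsilon$ by $2|A(y)|$ in $B$. Then $|\hat\xi-\xi|\le2|A(r_{(j+1)})|$ with probability tending to one. By (3), the error is $O_{\mathbb P}(n^{\rho/\nu})$ if $|A(r)|\asymp r^\rho$, and $O_{\mathbb P}((\log n)^{-\beta})$ if $|A(r)|\asymp(\log r)^{-\beta}$ with $\beta>0$. These are the two rates in Theorem A.4 of Han et al.

### A.2 Validity of the Assumption

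**Dimension one.** Since $G$ is monotone and regularly varying, squeezing $G(r+b)$ between $G((1\pm\eta)r)$ and letting $\eta\downarrow0$ gives $G(r+b)\sim G(r)$ for each fixed $b$. Condition (a) is therefore unaffected by changing the scale or by moving the center along the same line. When $d=1$, we also have $\Pr(\mathbf uX\ge\mathbf u\mu_k+\sigma_kr)=\sigma_kG(r)$, and the same squeeze applies to the tail of $\mathbf uX$. So the projection hypothesis, together with monotonicity, gives (a) for every component.

**Projections in higher dimension.** Let $p(z\mid D)\propto(1+\|z\|^2/\kappa)^{-(\kappa+d)/2}$. Every projection onto a unit vector is $t_\kappa$ and has tail index $\kappa$. Along every ray, $g$ is eventually decreasing and asymptotic to a multiple of $r^{-\kappa-d}$. Theorem 3.1 gives $\hat\xi\to\kappa+d-1$, which differs from $\kappa$ when $d\ge2$.

**Different centers.** When $d\ge2$, the assumption must be made on the ray of the component in question. Let $X_2$ be standard normal and, given $X_2$, let $X_1$ be Student's-$t$ with $1+X_2^2$ degrees of freedom. From the center $(0,m)$ in direction $\mathbf e_1$, the estimator converges to $1+m^2$, which depends on the center.

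**Signs.** The formula in the main text of Han et al. displays signed draws inside $p$, whereas their proof uses magnitudes. Magnitudes are needed. Take $d=1$, $\mu_k=0$ and $\sigma_k=\mathbf u=1$, with a density proportional to $x^{-2}$ for $x\ge1$ and to $|x|^{-3}$ for $x\le-1$. With probability $2^{-j-1}$, the $j+1$ draws of largest magnitude are all negative. Once their magnitudes exceed $1$, the signed formula then returns $2$ instead of $1$.

### A.3 Proof of Proposition 3.1

*Step 1 (The extremes can fall anywhere).* Put $t_n=n^{1/\nu}$, and let $F$ be the distribution function of $r_1$. On the cone $\{x_1>\dots>x_j>y>0\}$, the vector $(r_{(1)},\dots,r_{(j+1)})/t_n$ has density

$$
h_n=n(n-1)\cdots(n-j)\,F(t_ny)^{n-j-1}\;t_nf(t_ny)\prod_{i=1}^jt_nf(t_nx_i).
$$

Since $f(r)\sim C_0r^{-1-\nu}$ for some $C_0>0$, we have pointwise on the cone

$$
h_n\longrightarrow C_0^{\,j+1}\exp(-C_0y^{-\nu}/\nu)\,(y\,x_1\cdots x_j)^{-1-\nu}>0. \tag{4}
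$$

Write $e_n(x,y)=s(t_nx,t_ny)-\xi$, which is finite for large $n$ at each fixed $x>y>0$. Consistency gives

$$
\int\min\Big\{1,\Big|\sum_{i=1}^je_n(x_i,y)\Big|\Big\}\,h_n\longrightarrow0 .
$$

Every subsequence therefore has a further subsequence along which the integrand tends to zero almost everywhere. Along it, (4) and symmetry in the $x_i$ give

$$
\sum_{i=1}^je_n(x_i,y)\to0\quad\text{for a.e. }y>0\text{ and a.e. }(x_1,\dots,x_j)\in(y,\infty)^j. \tag{5}
$$

*Step 2 (From the average to one slope).* Fix $y$ for which (5) holds for almost every $(x_1,\dots,x_j)$. By Fubini's theorem, we may freeze $x_2,\dots,x_j$ so that it holds for almost every $x_1$. This gives numbers $b_n$ with $e_n(x,y)-b_n\to0$ for almost every $x>y$. Substituting into (5) yields $jb_n\to0$. Hence, along the subsequence,

$$
\frac{g(t_nx)}{g(t_ny)}\longrightarrow(x/y)^{-1-\xi}\quad\text{for a.e. pair }x>y>0. \tag{6}
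$$

*Step 3 (Monotonicity).* Fix $a>1$ and any sequence $T_m\to\infty$. Put $n_m=\lfloor T_m^\nu\rfloor$, so that $t_{n_m}/T_m\to1$, and pass to a subsequence along which (6) holds. If $y<1<a<x$ and $1<y'<x'<a$, then for large $m$,

$$
\frac{g(t_{n_m}x)}{g(t_{n_m}y)}\le\frac{g(aT_m)}{g(T_m)}\le\frac{g(t_{n_m}x')}{g(t_{n_m}y')}.
$$

Let $m\to\infty$, and then let $(x,y)$ and $(x',y')$ approach $(a,1)$ through pairs satisfying (6). The middle ratio tends to $a^{-1-\xi}$ along the subsequence. Since the sequence $T_m$ was arbitrary, $g(ar)/g(r)\to a^{-1-\xi}$. The case $a<1$ follows by taking reciprocals. $\square$

**Remark A.2 (The spacings remain random).** By (4) and Fatou's lemma, for each $i\le j$ and each nonempty open interval $I\subset(0,\infty)$,

$$
\liminf_{n\to\infty}\Pr\big(\log r_{(i)}-\log r_{(j+1)}\in I\big)>0 .
$$

These spacings therefore have no constant limit in probability, contrary to Lemma A.2 of Han et al. The proof in Appendix A.1 does not involve them.
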